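\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled, vlined, linesnumbered]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ON}{\mathrm{ON}}
\newcommand{\PRO}{\mathrm{PRO}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\jobs}{\mathrm{jobs}}
\newcommand{\fin}{\mathrm{end}}
\def\etal{\textit{et al.}}

\begin{document}
\title{A Logarithmic Prophet Inequality for Prediction-Assisted, Placement-Sensitive Scheduling in Slightly Faster GPU Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A non-preemptive GPU scheduler must place a training job before it knows how long the job will last or which jobs will follow. We determine how much it loses in mean job completion time (JCT), measured from submission, by not knowing future submissions. We assume that bursts of at most $b$ jobs arrive as a Poisson process, that the workload statistics are known, and that iteration counts are independent given their predictions, however inaccurate these are. Each job has at most $Q$ placements, whose speeds differ by a factor of at most $\rho$, and packing constraints are arbitrary. We prove that an online scheduler with speed $1+\epsilon$ is within a factor $O(b\epsilon^{-2}\log(2bQ\rho/\epsilon))$ of the best scheduler that sees every future submission and its prediction. For fixed $\epsilon$, a matching lower bound holds on two identical servers under the communication model of Luo, Liu, Lee and Shroff. For general packing constraints, no such bound holds without extra speed. On identical servers with bounded bursts and predictions accurate to a constant factor, a constant factor more servers gives a constant ratio against the offline optimum, independent of $Q$ and $\rho$. Our schedulers come from dynamic programming and are not polynomial-time.
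\end{abstract}

\section{Introduction}

A distributed deep learning job occupies many GPUs at once. Interrupting it is expensive, and its speed depends on how its replicas are spread over servers. Luo \etal~\cite{luo} formulated a scheduling model with these features and added predicted iteration counts. Their algorithm, \textsf{A-SRPT}, is competitive for the sum of completion times under adversarial arrivals. Its ratio is quadratic in the placement slowdown $\rho$ and linear in the mean prediction error, and it diverges as the largest job approaches the size of the cluster.

Those completion times are measured from time zero. In a stable cluster that runs for a long time, their sum is dominated by the submission times, which no scheduler controls. A user experiences the time from submission to completion. This is the flow time, which we call the JCT. For this objective a question raised in~\cite{luo} becomes decisive: how well can a scheduler keep room for jobs that have not yet arrived? There are three obstacles to an answer.

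\textit{1)}~Adversarial arrivals rule out good guarantees. With $n$ jobs, the best randomized ratio is $\Theta(\sqrt n)$ even on one machine~\cite{geng}. However, production workloads largely recur~\cite{weng}, so it is natural to give the scheduler their statistics.

\textit{2)}~Statistics do not say which job comes next. A placement decides which later jobs will fit, and it cannot be revised. A scheduler that sees the future can choose among exponentially many placements to suit the actual arrivals.

\textit{3)}~The optimum has no known description. It depends on packing, on fragmentation, on durations of very different scales, and on the distribution of the prediction errors.

We compare the best online scheduler with a \emph{prophet}, which sees all future submissions and their predictions. The comparison does not require a description of either one. Throughout, bursts of at most $b$ jobs arrive as a Poisson process with known statistics, and iteration counts are independent given the predictions. Our contributions are the following.

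\begin{itemize}
\item \textbf{Upper bound.} If each job has at most $Q$ placements, an online scheduler with speed $1+\epsilon$ is within a factor $O(b\epsilon^{-2}\log(2bQ\rho/\epsilon))$ of the prophet (Theorem~\ref{thm:main}). It never preempts, restarts or rejects a job. The factor does not depend on the load, the number of job classes, the range of durations or the prediction error.

\item \textbf{Lower bounds.} For every constant speedup, a factor $\Omega(b\log(bQ\rho))$ is unavoidable in the model of~\cite{luo}, even with two servers and exact predictions (Theorem~\ref{thm:log}). For general packing constraints, a factor $\Omega(1/\epsilon)$ is unavoidable even when $b=Q=\rho=1$ (Theorem~\ref{thm:eps}).

\item \textbf{Spare servers remove the logarithm.} In the model of~\cite{luo}, suppose that predictions are accurate to a factor $\mu$. Then $O(\mu)$ times as many servers give a ratio $O(\mu b\log 2b)$ against the optimum that also knows the true durations (Corollary~\ref{cor:servers}).
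\end{itemize}

These results concern the information available to a scheduler. We do not restrict its computation.

\section{Background and Related Work}

\noindent{\bf 1) Adversarial Arrivals:}
For completion times measured from zero, known durations and unrestricted computation, Bienkowski \etal~\cite{bkl} give a $3$-competitive algorithm in very general environments. For non-preemptive flow time, polynomial lower bounds survive any constant factor of extra machines~\cite{evs}. Geng \etal~\cite{geng} obtain the tight randomized ratio $\Theta(\sqrt{n/m})$ on $m$ identical machines when $n$ is known. Constant ratios on unrelated machines are possible if a fraction of the jobs may be rejected~\cite{gkl,lucarelli}. In these flow-time results each job uses one machine.

\noindent{\bf 2) Stochastic Arrivals:}
For multiserver jobs, Grosof \etal~\cite{grosof} prove heavy-traffic optimality using preemption and divisibility assumptions. Without preemption, there are throughput-optimal policies~\cite{psychas} and response-time analyses of particular policy families~\cite{msr,quickswap}. Scully \etal~\cite{sgm} bound the effect of size estimates on a preemptive single server. These works do not compare placement-sensitive schedulers with one that sees the future.

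\noindent{\bf 3) Future Information:}
Spencer, Sudan and Xu~\cite{ssx} and Xu~\cite{xu} are closest to our question. They show that, in an admission control problem, seeing the future reduces delay by an unbounded factor in heavy traffic. Theorem~\ref{thm:eps} is in the same spirit, and Theorem~\ref{thm:main} limits the gain in cluster scheduling once the online side has slightly more speed. Speed augmentation is due to Kalyanasundaram and Pruhs~\cite{kp}.

\noindent{\bf 4) Techniques:}
Evaluating a value function along the path of a better-informed controller underlies information relaxation~\cite{bss}. Our potential is a sup-convolution~\cite{ll} of that function. We bound its drift by a Poisson form of an argument from geometric sampling~\cite{cs,gw} and stable sample compression~\cite{hk,cg}. Paying for a data-dependent choice by its information content is also a known device~\cite{rz}. The new ingredients are the potential itself and a way to count the prophet's states that is independent of the workload.

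\section{System Model}

\subsection{Jobs, Placements and Predictions}

There are finitely many job \emph{classes}. The class comprises everything visible at submission, such as the model, the parallel configuration and the predicted iteration count. Class $i$ has at most $Q$ \emph{placements}. One iteration in placement $x$ takes time $\alpha_i(x)\in[\alpha_i^{\min},\rho\alpha_i^{\min}]$, where $\alpha_i^{\min}=\min_x\alpha_i(x)>0$.

A job $j$ of class $i$ needs $n_j$ iterations. The count $n_j$ is drawn, independently of everything else, from a distribution $D_i$ on finitely many positive integers. It is revealed only when the job finishes. Since $D_i$ is arbitrary, so is the accuracy of the predictor. We call predictions \emph{exact} if every $D_i$ is a point mass. Once started in placement $x$, the job runs for time $p_j=n_j\alpha_i(x)$ without interruption. We write $p_j^{\min}=n_j\alpha_i^{\min}$.

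The cluster is described by the multisets of (class, placement) pairs that can run together. We assume only that each single pair is feasible and that removing a job preserves feasibility.

\subsection{Identical Servers}\label{sec:servers}

The model of~\cite{luo}, which we call the \emph{identical-server model}, is a special case. There are $M$ servers with $g$ GPUs each. A class-$i$ job has $g_i$ replicas, grouped into pipeline stages, and each replica needs its own GPU. The bandwidths satisfy $B_{\rm intra}\ge B_{\rm inter}$.

The iteration time is a maximum over all stages and the servers that host them. The quantity maximized is the sum of computation, inter-stage communication and AllReduce times. For a stage with $k$ replicas and parameter size $h$, on a server holding $x\ge1$ of the replicas, the AllReduce time is
\begin{equation}\label{eq:allreduce}
\frac{2(k-1)h}{kB_{\rm intra}}\ \text{ if } x=k,\qquad
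\frac{2(k-1)h\,g}{kxB_{\rm inter}}\ \text{ if } x<k.
\end{equation}
A unit of inter-stage data costs $1/B_{\rm intra}$ within a server and $g/B_{\rm inter}$ between servers. Hence \emph{merging} the parts of a job on two servers, when they fit on one, never slows the job.

Among assignments that use the same number of GPUs on each server, only a fastest one is needed. Thus $Q\le M^{\max_i g_i}$, and $Q\le g+1$ when $M=2$.

\subsection{The Scheduling Problem}

Jobs arrive in \emph{bursts}, such as hyper-parameter sweeps. There are finitely many burst types, and each type $u$ is a list of between $1$ and $b$ classes. The types arrive as independent Poisson processes with rates $\lambda=(\lambda_u)$. Let $\Lambda$ be the total rate of jobs. If job $j$ is submitted at $r_j$ and finishes at $C_j$, its JCT is $F_j=C_j-r_j$. The objective is
\begin{equation}\label{eq:obj}
\frac{1}{\Lambda T}\,\E\sum_{j:\,r_j\le T}F_j\qquad(T\to\infty).
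\end{equation}
All schedulers know the model, including $\lambda$ and the $D_i$, and may randomize. We distinguish three optimal values.
\begin{itemize}
\item $\ON(\lambda)$ is the infimum, over online schedulers, of the $\limsup$ of~\eqref{eq:obj}.
\item $\PRO(\lambda)$ is the $\liminf$ of the infimum of~\eqref{eq:obj} over \emph{prophets}. At time zero a prophet is told the times and types of all bursts in $[0,T]$, and it serves only these.
\item $\OPT(\lambda)$ is defined like $\PRO(\lambda)$, but the scheduler is also told every $n_j$.
\end{itemize}
With exact predictions, $\PRO=\OPT$. We compare $\ON(\lambda)$ with benchmarks at rates $s\lambda$. By rescaling time, this is the same as giving the online scheduler speed $s$ at equal traffic, except that the ratio is then divided by $s$.

\section{Prediction-Assisted Scheduling Against a Prophet}

\subsection{Basic Idea}

The optimal online scheduler has a value function $V$. The \emph{price} of a burst is the increase in $V$ that it causes. We follow $V$ along the prophet's schedule. A direct comparison fails, because the prophet can enter a state with high prices exactly when it knows that the expensive bursts will not come.

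We therefore also add \emph{future} bursts to the state, whenever their price is large compared with the time until they arrive. If prices are high, the region of types and times that qualify is large. Either this region contains many bursts, which then pay for the high prices, or it is unusually empty. The prophet can arrange for an unusually empty region only to the extent that it has many states to choose from. We show that its effective choice amounts to $O(\log(2bQ\rho/\epsilon))$ bits per job present.

\subsection{Rounded Reservations}

Fix $\epsilon\in(0,1]$, and put
\[
c=\epsilon/10,\qquad \nu=(1-c)^{-2}\lambda .
\]
Exact start times can carry unlimited information, so we round them. For $p>0$, let $\gamma(p)$ be the largest number $2^k$, $k\in\mathbb Z$, that is at most $cp$. Let $\lceil a\rceil_\gamma$ denote $a$ rounded up to a multiple of $\gamma$. Let $\delta$ be the smallest $\gamma(p)$ over all possible running times $p$. The multiples of $\delta$ are the \emph{grid times}.

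In the \emph{rounded system}, jobs start only at grid times. A job that starts at $a$ and has running time $p$ keeps its placement until
\[
\fin(a,p)=\lceil a\rceil_{\gamma(p)}+\lceil p\rceil_{\gamma(p)}\in[a+p,\ a+(1+2c)p].
\]
It counts as running until then, and its iteration count is revealed then. A real cluster can execute any policy for the rounded system by leaving GPUs idle after a job finishes. This does not require knowing $p$ in advance.

\subsection{The Online Scheduling Algorithm}

\textbf{1) Value-Guided Placement:}
The \emph{record} of a running job at time $t$ consists of its class, its placement, and the law of its end time given that this time exceeds $t$. A state $(z,w)$ consists of a feasible multiset $z$ of records and a multiset $w$ of waiting classes.

Fix a horizon $H$. Let $V_t(z,w)$ be the least expected integral over $[t,H]$ of the number of jobs present. The minimum is over online policies for the rounded system with rates $\lambda$, starting from $(z,w)$ just after any decisions at time $t$. There are finitely many decision times and finitely many actions in each state. Backward induction therefore determines $V$, and Algorithm~\ref{alg} attains $V_0(\emptyset,\emptyset)$.

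\begin{algorithm}[t]
\DontPrintSemicolon
\small
\KwIn{the model, $\lambda$, $\{D_i\}$, $\epsilon$, $H$}
Compute $V$ by backward induction\;
\For{each grid time $t<H$}{
Release the reservations that end at $t$\;
Update the other records and add new jobs to $w$\;
Among all feasible ways to start and place waiting jobs, execute one that minimizes $V_t$ of the resulting state\;
}
\caption{Value-Guided Placement.}
\label{alg}
\end{algorithm}

Define the prices and their total by
\begin{align*}
\Delta_{t,u}(z,w)&=V_t(z,w+u)-V_t(z,w),\\
\Phi_t(z,w)&=\textstyle\sum_u\lambda_u\Delta_{t,u}(z,w).
\end{align*}
We use three properties of $V$.

(V1) Adding running or waiting jobs does not decrease $V_t$, because a policy can simulate absent jobs. Adding one waiting job increases $V_t$ by at most $H-t$, because a policy can leave it waiting.

(V2) Between grid times only arrivals occur. The backward equation for Poisson arrivals gives
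\[
-\partial_tV_t(z,w)=|z|+|w|+\Phi_t(z,w).
\]

(V3) At a grid time, $V_{t-}(z,w)=\E[\min V_t]$. The expectation is over which reservations end at $t$. The minimum is over the states then reachable by starting jobs of $w$.

\smallskip
\textbf{2) Theoretical Performance Analysis:}
We first move the prophet into the rounded system.

\begin{lemma}\label{lem:round}
Let $K>\PRO((1+\epsilon)\lambda)$. For arbitrarily large $H$, there is a prophet for the rounded system with rates $\nu$ on $[0,H]$ whose expected total JCT $\Gamma$ is at most $2K\Lambda H$.
\end{lemma}
See Appendix~\ref{app:round} for the proof.

Fix such a prophet. At time $t$, let $z_t$ be the records of its running jobs, and let $N_t$ be the number of its jobs that are running or waiting.

An \emph{item} is a triple $(u,d,A)$, where $u$ is a burst type, $d\ge0$, and $A$ is a nonempty subset of the jobs of $u$. It is \emph{full} if $A$ contains all of them. For a finite set $S$ of items, $\jobs(S)$ is the multiset of the classes in their sets $A$.

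At time $t$, each burst with an unstarted job supplies one item, whether it arrives before or after $t$. Here $d$ is the distance between $t$ and its arrival time, and $A$ is its set of unstarted jobs. Our potential is
\begin{equation}\label{eq:psi}
\Psi_t=\max_S\Big\{V_t\big(z_t,\jobs(S)\big)-\frac bc\sum_{(u,d,A)\in S}d\Big\},
\end{equation}
where $S$ ranges over sets of these items. Let $S_t$ be a maximizer, with ties broken by a fixed rule. Let $S_t^+\subseteq S_t$ be its items that arrive after $t$, and put
\[
G_t=\Phi_t\big(z_t,\jobs(S_t)\big)-\frac{b(1-c)}{c}\,|S_t^+| .
\]

\begin{lemma}\label{lem:drift}
$\displaystyle V_0(\emptyset,\emptyset)\le\frac{2b}{c}\,\Gamma+\int_0^H\E G_t\,dt$.
\end{lemma}
See Appendix~\ref{app:drift} for the proof. The next lemma is the main step.

\begin{lemma}\label{lem:count}
$\displaystyle \int_0^H\E G_t\,dt\le\frac{b}{c^2}\Big(\ln\frac{bQ\rho^2}{c^3}+13\Big)\Gamma$.
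\end{lemma}
See Appendix~\ref{app:count} for the proof. Finally, we pass to one scheduler that needs no horizon and finishes every job.

\begin{lemma}\label{lem:horizon}
If $V_0(\emptyset,\emptyset)\le\theta H$ for arbitrarily large $H$, then some online scheduler has $\E\sum_{r_j\le T}F_j\le\theta T$ for every grid time $T$.
\end{lemma}
See Appendix~\ref{app:horizon} for the proof.

\begin{theorem}[Prophet inequality]\label{thm:main}
In the model of Section~III, for every $\epsilon\in(0,1]$,
\[
\ON(\lambda)\le R\cdot\PRO\big((1+\epsilon)\lambda\big),
\]
where
\[
R=\frac{200\,b}{\epsilon^2}\Big(\ln\frac{bQ\rho^2}{\epsilon^3}+21\Big).
\]
\end{theorem}
\begin{proof}
We may assume that the right side is finite. Take $K>\PRO((1+\epsilon)\lambda)$. By Lemmas~\ref{lem:round}--\ref{lem:count} and $2c\le1$, for arbitrarily large $H$,
\[
V_0(\emptyset,\emptyset)\le\frac b{c^2}\Big(\ln\frac{bQ\rho^2}{c^3}+14\Big)2K\Lambda H\le RK\Lambda H .
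\]
Lemma~\ref{lem:horizon} gives $\ON(\lambda)\le RK$. Now let $K$ decrease to $\PRO((1+\epsilon)\lambda)$.
\end{proof}

\smallskip
\textbf{3) Comparison with the Offline Optimum:}
The prophet uses the same predictor as the online scheduler. For a comparison with $\OPT$, the predictor must have some accuracy. We say that predictions have \emph{distortion} $\mu$ if each class has a known integer $\tilde n_i$ such that $D_i$ is supported in $[\tilde n_i/\mu,\tilde n_i]$.

\begin{corollary}\label{cor:mu}
With distortion $\mu$,
$\ON(\lambda)\le\mu R\cdot\OPT(\mu(1+\epsilon)\lambda)$.
\end{corollary}
\begin{proof}
Pad every job to $\tilde n_i$ iterations. Stretching time by $\mu$ turns a schedule at rates $\mu(1+\epsilon)\lambda$ into one with room for the padded jobs at rates $(1+\epsilon)\lambda$, and it multiplies each JCT by $\mu$. The padded instance has exact predictions. Apply Theorem~\ref{thm:main} to it.
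\end{proof}

\begin{corollary}\label{cor:servers}
Consider the identical-server model with integer distortion $\mu$. Some online scheduler with $24\mu M$ unit-speed servers has mean JCT at most $O(\mu b\log 2b)\cdot\OPT(\lambda)$ at rates $\lambda$, where $\OPT$ uses $M$ servers.
\end{corollary}
\begin{proof}
Let $\tilde p_i=\tilde n_i\alpha_i^{\min}$. Define a \emph{pooled} system in which a class-$i$ job runs for exactly $4\tilde p_i$, and jobs can run together if their sizes $g_i$ sum to at most $Mg$. Stretching time by $4\mu$ shows that its optimum at rates $\lambda/(4\mu)$ is at most $4\mu\OPT(\lambda)$. The pooled system has $Q=\rho=1$. Theorem~\ref{thm:main} with $\epsilon=1$ therefore gives the claimed mean JCT at rates $\lambda/(8\mu)$. Send each burst to one of $8\mu$ pooled systems, chosen uniformly at random. It remains to realize each of these online on $3M$ servers.

A job's pooled interval is known when it begins. It contains an interval $[k2^l,(k+1)2^l)$ with $\tilde p_i\le2^l<2\tilde p_i$, and we give the job GPUs during that interval. Such intervals are nested or disjoint. If simultaneous starts are ordered longest first, the jobs enter and leave as on a stack.

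Give each job a fastest placement with the fewest servers. If it uses $k\ge2$ servers, no two parts can be merged, so every two parts have more than $g$ replicas in total. Hence $g<g_i$ and $kg<2g_i$. Number the GPUs server by server and allocate them in stack order. A one-server job skips to the next server if it does not fit, which wastes fewer than $g_i$ GPUs. Any other job skips to a server boundary and takes $k$ whole servers. Each job raises the stack by less than $3g_i$, so $3Mg$ GPUs suffice.
\end{proof}

\section{Performance Limits}

\subsection{The Cost of Placement and Bursts}

For fixed $\epsilon$, the factor in Theorem~\ref{thm:main} has the right order. No constant speedup improves it.

\begin{theorem}\label{thm:log}
There is an absolute constant $c_0>0$ with the following property. For every $s\ge1$ and integer $b\ge1$, there are instances of the identical-server model with two servers, exact predictions and arbitrarily large $Q$, such that $\OPT(s\lambda)<\infty$ and
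\[
\ON(\lambda)\ge\frac{c_0\,b\ln(bQ\rho)}{s}\cdot\OPT(s\lambda).
\]
\end{theorem}
See Appendix~\ref{app:log} for the proof. In the construction, each fast placement of a long job blocks exactly one class of short jobs. The prophet blocks a class that is not about to arrive.

\subsection{The Need for Extra Speed}

\begin{theorem}\label{thm:eps}
For every $\epsilon\in(0,1/100]$, there is an instance of the general model with $b=Q=\rho=1$ and exact predictions, such that $\OPT((1+\epsilon)\lambda)<\infty$ and
\[
\ON(\lambda)\ge\Omega(1/\epsilon)\cdot\OPT((1+\epsilon)\lambda).
\]
\end{theorem}
See Appendix~\ref{app:eps} for the proof. Adding artificial jobs shows that $\OPT(\lambda)\le(1+\epsilon)\OPT((1+\epsilon)\lambda)$. So at equal speed the ratio is not bounded by any function of $b$, $Q$ and $\rho$.

\section{Discussions}

\noindent$\triangleright$ \textbf{Other parallelisms.}
Theorem~\ref{thm:main} uses no formula for $\alpha_i(x)$. It covers tensor and expert parallelism, mixed GPU types and locality constraints, provided that a job's speed depends only on its own placement. It does not cover contention between jobs, time-varying rates, or iteration counts that remain correlated given the classes.

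\smallskip
\noindent$\triangleright$ \textbf{Computation.}
The dynamic program is far too large for practical use, and we have not optimized constants. The theorem does transfer to approximate solvers: an online policy within a factor $a$ of $\ON(\lambda)$ is within $aR$ of the prophet at rates $(1+\epsilon)\lambda$.

\smallskip
\noindent$\triangleright$ \textbf{Remaining gaps.}
The dependence on $\epsilon$ lies between $\epsilon^{-1}$ and $\epsilon^{-2}\log(2/\epsilon)$. In Theorem~\ref{thm:log}, $\rho$ is polynomial in $Q$. We do not know whether $\log\rho$ is needed when $Q$ is fixed.

\section{Conclusion}

For Poisson bursts with known statistics and any fixed speedup, the worst-case cost of not knowing future submissions is $\Theta(b\log(2bQ\rho))$. The upper bound holds for arbitrary packing constraints and for independent prediction errors of any size. The logarithm already appears with two identical servers. On identical servers with bounded distortion, a constant factor more servers removes the dependence on $Q$ and $\rho$, whereas a constant factor more speed does not.

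\appendices

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}
\begin{proof}
Let $\sigma=(1+\epsilon)(1-c)^2$. Then $\sigma\ge(1+10c)(1-2c)>1+2c$. For arbitrarily large $T$, some prophet at rates $(1+\epsilon)\lambda=\sigma\nu$ has expected total JCT at most $K(1+\epsilon)\Lambda T$. Stretch time by $\sigma$, and put $H=\sigma T$. The arrivals now have rates $\nu$ on $[0,H]$, and the expected total JCT is at most $2K\Lambda H$.

In the stretched schedule, a job with running time $p$ holds its placement during an interval $[a,a+\sigma p)$. Start it in the rounded system at $\lceil a\rceil_\delta$. Since $\delta$ divides $\gamma(p)$, it ends at
\[
\lceil a\rceil_{\gamma(p)}+\lceil p\rceil_{\gamma(p)}<a+\sigma p .
\]
The new schedule is therefore feasible, and no JCT increases. Each iteration count is revealed before the stretched prophet would learn it. So the rounded prophet has the information needed to reproduce all decisions.
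\end{proof}

\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}
\begin{proof}
Taking $S=\emptyset$ gives $\Psi_0\ge V_0(\emptyset,\emptyset)$. Since $V_H=0$, we have $\Psi_H=0$. All quantities below are integrable by (V1).

\smallskip\noindent\textbf{Grid times.}
Let $t$ be a grid time, and let $S$ attain $\Psi_{t-}$. The set $S$ is determined by what the prophet knows just before $t$. Given this knowledge, the iteration counts of its running jobs are independent, and each is conditioned only on the job not having ended. The reservations that end at $t$ thus have the law used in (V3).

The prophet then starts some jobs. Starting only those that belong to $S$, in the same placements, is a feasible action in (V3) for $w=\jobs(S)$. Evaluate~\eqref{eq:psi} at time $t$ on the items that remain from the bursts of $S$. The waiting multiset is the one produced by this action. The running jobs include those produced by it, and the penalty has not increased. By (V1) and (V3), $\E\Psi_t\ge\E\Psi_{t-}$.

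\smallskip\noindent\textbf{Between grid times.}
Here $z_t$ and the sets $A$ are constant. The potential is a maximum of finitely many Lipschitz functions of $t$. In particular, it does not jump at arrivals. For almost every $t$, its derivative equals that of the maximizing function. Let $k$ be the number of items of $S_t$ that have already arrived. Their distances increase at unit rate, and the other distances decrease at unit rate. By (V2),
\begin{align*}
-\Psi_t'&=|z_t|+|\jobs(S_t)|+\Phi_t\big(z_t,\jobs(S_t)\big)\\
&\qquad+\frac bc\big(k-|S_t^+|\big)\\
&\le|z_t|+b\Big(1+\frac1c\Big)k+G_t\ \le\ \frac{2b}{c}N_t+G_t .
\end{align*}
The first inequality uses $|\jobs(S_t)|\le b(k+|S_t^+|)$. The second holds because each of the $k$ items contains a waiting job. Integrate, include the jumps, and use $\int_0^H\E N_t\,dt\le\Gamma$.
\end{proof}

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

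For a finite atomless measure $m$ and a function $h\ge0$ of finite sets, write
\[
\int h(S)\,m[dS]=\sum_{k\ge0}\frac1{k!}\int h(\{s_1,\dots,s_k\})\,dm^k .
\]
If $\xi$ is a Poisson process with intensity $m$, the multivariate Mecke formula~\cite[Theorem~4.4]{lp} gives, for measurable $h\ge0$,
\begin{equation}\label{eq:mecke}
\E\sum_{S\subseteq\xi}h(S,\xi\setminus S)=\int\E\,h(S,\xi)\,m[dS].
\end{equation}
By the binomial theorem, integrating $h(S_1\cup S_2)$ against $m_1[dS_1]\,m_2[dS_2]$ is the same as integrating $h(S)$ against $(m_1+m_2)[dS]$.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Fix $t\in(0,H)$ that is not a grid time. Let $m$ be the measure on pairs $(u,d)$ with $0<d<H-t$ that has density $\nu_u$ in $d$. The future bursts form a Poisson process $\xi$ with intensity $m$, and we regard them as full items. The process $\xi$ is independent of the past bursts and their iteration counts.

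\smallskip\noindent\textbf{Step 1: A Fixed State.}
Fix a state $y=(z,w)$. For a finite set $S$ of items, define
\begin{align*}
f_y(S)&=V_t\big(z,w+\jobs(S)\big)-\frac bc\sum_{(u,d,A)\in S}d,\\
U_y(S)&=\Big\{(u,d):0<d<\frac cb\,\Delta_{t,u}\big(z,w+\jobs(S)\big)\Big\}.
\end{align*}
Adding a full item from $U_y(S)$ to $S$ strictly increases $f_y$. By (V1), all points of $U_y(S)$ have $d<H-t$, so
\begin{equation}\label{eq:region}
m(U_y(S))=\frac{c}{b(1-c)^2}\,\Phi_t\big(z,w+\jobs(S)\big).
\end{equation}
Say that $S$ \emph{survives} a set $\zeta$ of items if $S$ maximizes $f_y$ among the subsets of $S\cup\zeta$.

Define two measures on items with $d<H-t$. The measure $m^+=e^{-c}m$ is carried by full items. The measure $m^-$ has density $\kappa(A)\nu_u$ at $(u,d,A)$, where
\[
\kappa(A)=\tfrac12c^2(2b)^{-|A|}.
\]
Put $m'=m^-+m^+$. We claim that
\begin{equation}\label{eq:fixed}
\int e^{(c-c^2)m(U_y(S))}\,\Prob(S\text{ survives }\xi)\,m'[dS]\le1 .
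\end{equation}

Let $\xi'$ be Poisson with intensity $m'$. We have
\[
\sum_{A\ne\emptyset}(2b)^{-|A|}\le e^{1/2}-1<1 .
\]
Making every item of $\xi'$ full therefore gives a Poisson process of intensity at most $(e^{-c}+c^2/2)m\le(1-c+c^2)m$. We can thus realize $\xi$ as the union of three independent processes: this one, a Poisson process $\xi''$ of intensity $(c-c^2)m$, and a remainder.

Suppose that $S$ survives $\xi$. Then $\xi''$ has no point in $U_y(S)$. Also, $S$ survives $\xi'$, since by (V1) making the items of $\xi'$ full cannot lower the value of a competing subset. By independence,
\begin{multline*}
\Prob(S\text{ survives }\xi)\\
\le e^{-(c-c^2)m(U_y(S))}\,\Prob(S\text{ survives }\xi').
\end{multline*}
By~\eqref{eq:mecke}, $\int\Prob(S\text{ survives }\xi')\,m'[dS]$ is the expected number of maximizers of $f_y$ among the subsets of $\xi'$. The distances have a joint density, so the maximizer is almost surely unique. This proves~\eqref{eq:fixed}.

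\smallskip\noindent\textbf{Step 2: Labels for Running Jobs.}
Suppose that job $j$ started at $a<t$ in placement $x$ and is running at $t$. Put $\gamma_0=\gamma((t-a)/2)$ and $\bar a=\lceil a\rceil_{\gamma_0}$.

Any possible running time $p$ with $\fin(a,p)>t$ exceeds $(t-a)/2$, so $\gamma(p)\ge\gamma_0$. Whenever $\gamma(p)\ge\gamma_0$, we have $\fin(a,p)=\fin(\bar a,p)$. The law in the record of $j$ is therefore the law of $\fin(\bar a,p)$, given $\gamma(p)\ge\gamma_0$ and $\fin(\bar a,p)>t$. So the record is determined by the class and $(x,\gamma_0,\bar a)$.

Since $c(t-a)/4<\gamma_0\le c(t-a)/2$, the point $\bar a$ is one of at most $5/c$ multiples of $\gamma_0$ in $(t-4\gamma_0/c,t)$. Let $l$ be its index among them. Moreover, $\gamma_0=2^{-k}\gamma(p_j)$ for an integer $k\ge0$ with
\begin{equation}\label{eq:k}
2^k\le\frac{4p_j}{t-a}.
\end{equation}
Given $t$, the class and $n_j$, the \emph{label} $(x,k,l)$ thus determines the record. For any past job $j$, give each possible label the weight
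\[
\omega_j=\frac{c\,2^{-k}}{10Q}\,\bar\omega_j,\qquad
\bar\omega_j=\Big(1+\frac{t-r_j}{p_j^{\min}}\Big)^{-2}.
\]
The weights of all labels of $j$ sum to at most $\bar\omega_j\le1$.

\smallskip\noindent\textbf{Step 3: Summing over States.}
Mark each past burst with the iteration counts of its jobs. A \emph{description} $Y$ selects a set of past bursts. In each, it selects a nonempty set $C$ of jobs, a label for each job of $C$, and a possibly empty set $A$ of other jobs. It specifies the state $y(Y)$ in which the jobs of the sets $C$ run with the indicated records and the jobs of the sets $A$ wait. We discard descriptions that do not specify a valid state. The weight $\omega(Y)$ is the product, over the selected bursts, of
\[
(2b)^{-|C|-|A|}\prod_{j\in C}\omega_j .
\]
For a single burst, the sum of these factors over all choices is at most
\[
\Big(\prod_j\Big(1+\frac{\bar\omega_j}{2b}\Big)-1\Big)\Big(1+\frac1{2b}\Big)^b\le2\sum_j\bar\omega_j .
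\]
The integral of $\bar\omega_j$ over all arrival times before $t$ is at most $p_j^{\min}$. Put $L=\sum_u\nu_u\sum_{j\in u}\E p_j^{\min}$. The total weight for a single burst, integrated against the intensity of the marked past, is then at most $2L$. The corresponding integral over finite sets of bursts is at most $e^{2L}$.

Now consider
\begin{multline*}
X=\sum_{Y,S^-,S^+}\omega(Y)\Big(\prod_{(u,d,A)\in S^-}\kappa(A)\Big)e^{-c|S^+|}\\
\times e^{(c-c^2)m(U_{y}(S))}\,\mathbf 1\{S\text{ survives }\xi\setminus S^+\},
\end{multline*}
where $y=y(Y)$ and $S=S^-\cup S^+$. Here $S^+\subseteq\xi$. The set $S^-$ ranges over all sets of items formed from distinct past bursts outside $Y$, with $d<H-t$ and any nonempty $A$.

Apply~\eqref{eq:mecke} to the bursts of $Y$, then to those of $S^-$, and then to $S^+$. The sums over $S^-$ and $S^+$ are bounded by integrals against $m^-[dS^-]$ and $m^+[dS^+]$. For each fixed $Y$, these integrals together are at most $1$ by~\eqref{eq:fixed}. Hence $\E X\le e^{2L}$.

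\smallskip\noindent\textbf{Step 4: The Prophet's State.}
One term of $X$ corresponds to the actual schedule. Let $Y$ select the bursts that have a running job. In each, let $C$ be its running jobs with their true labels. Let $A$ be its unstarted jobs if its item lies in $S_t$, and let $A$ be empty otherwise. Let $S^-$ be the other past items of $S_t$, and let $S^+=S_t^+$.

Every item of $S_t$ has $d\le c(H-t)$, since otherwise removing it would increase the expression in~\eqref{eq:psi}, by (V1). So $S^-$ is admissible. The indicator equals one because $S_t$ is a maximizer.

By Jensen's inequality, the expected logarithm of this term is at most $\ln\E X\le2L$. The sets $C$ and $A$ in $Y$ and $S^-$ contain at most $N_t$ jobs in total, and $|S^-|\le N_t$. Therefore
\[
\E\big[(c-c^2)m(U_y(S))-c|S_t^+|\big]\le h_t,
\]
where
\[
h_t=2L+\E N_t\ln\frac{4b}{c^2}+\E\sum_{j\text{ running}}\ln\frac1{\omega_j}.
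\]
Multiplying by $b(1-c)/c^2$ and using~\eqref{eq:region} gives $\E G_t\le bh_t/c^2$.

It remains to integrate $h_t$. While job $j$ runs, $t-r_j\le F_j$. Also $p_j^{\min}\ge p_j/\rho$. With~\eqref{eq:k}, this gives
\[
\ln\frac1{\omega_j}\le\ln\frac{40Q\rho^2}{c}+\ln\frac{p_j}{t-a}+\frac{2F_j}{p_j}.
\]
The job runs for time at most $\min\{F_j,2p_j\}$. The middle term integrates to at most $p_j\le F_j$, and the last to at most $4F_j$. So job $j$ contributes at most $F_j(\ln(40Q\rho^2/c)+5)$. Finally, $LH=\E\sum_jp_j^{\min}\le\Gamma$ and $\int_0^H\E N_t\,dt\le\Gamma$. Thus
\[
\int_0^Hh_t\,dt\le\Big(\ln\frac{160\,bQ\rho^2}{c^3}+7\Big)\Gamma ,
\]
and $\ln160+7<13$.
\end{proof}

\section{Proof of Lemma~\ref{lem:horizon}}\label{app:horizon}
\begin{proof}
For each of the given horizons $H$, Algorithm~\ref{alg} satisfies
\[
\E\sum_{r_j\le H}\min\{F_j,H-r_j\}\le\theta H .
\]
Define a real scheduler $\pi_H$ as follows. Draw a uniform grid time $o\in[0,H)$, and simulate the algorithm on artificial jobs until $o$. Then present each real submission at time $r$ as a submission at time $o+r$. Execute the decisions that concern real jobs, and start nothing after simulated time $H$.

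Fix grid times $T$ and $\ell$. A given job of the simulated run lies in $(o,o+T]$ with probability at most $T/H$. The event $o+T+\ell>H$ has probability $O((T+\ell)/H)$. Hence, under $\pi_H$,
\begin{equation}\label{eq:trunc}
\E\sum_{r_j\le T}\min\{F_j,\ell\}\le\theta T+o(1)\qquad(H\to\infty).
\end{equation}

Each $\pi_H$ acts at grid times. It uses only the sequence of burst types in each slot, its own earlier actions and the observed completions. There are countably many such histories, each with finitely many feasible actions. Represent $\pi_H$ by its conditional action probabilities at these histories. Along a diagonal subsequence they all converge, and the limits define an online scheduler $\pi$.

The probability of each finite history converges along this subsequence. By Fatou's lemma, $\pi$ satisfies~\eqref{eq:trunc} without the error term, for every $T$ and $\ell$. Let $\ell\to\infty$ and apply monotone convergence.
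\end{proof}

\section{Proof of Theorem~\ref{thm:log}}\label{app:log}

Here and in Appendix~\ref{app:eps} we use Kingman's bound~\cite{kingman}. Suppose that $W_0=0$ and $W_k\le(W_{k-1}+X_k)^+$, where the $X_k$ are i.i.d.\ with negative mean. Then $\E W_k\le\mathrm{Var}(X_1)/(2|\E X_1|)$.

\begin{proof}
Fix $s$ and $b$, and let the integer $q\ge b$ tend to infinity. Put $k=q^2+q$, $g=2k$ and $B_{\rm intra}/B_{\rm inter}=2q^8$.

\smallskip\noindent\textbf{The Instance.}
Every stage has computation time $1$, and there is no inter-stage data. Each stage with two or more replicas has its parameter size chosen so that its AllReduce time within one server is $1$. All jobs below have such a stage. By~\eqref{eq:allreduce}, an iteration takes time $2$ if no stage is split between the servers. Otherwise it takes between $2q^8$ and $1+2gq^8$.

A \emph{long} job has $q^8$ iterations. It has a stage with $g-q$ replicas, a stage with $g-k+1$ replicas, and $q-1$ stages with one replica. It leaves exactly $k$ GPUs free, so two long jobs cannot overlap. Its two large stages do not fit on one server. If it splits no stage, it therefore leaves $v$ GPUs free on one server and $k-v$ on the other, where $v\in\{1,\dots,q\}$. Every such $v$ can be achieved.

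A \emph{short} job of class $a\in\{1,\dots,q\}$ has one iteration and $k$ replicas. It has $a-1$ stages with one replica, one stage of each size $a+1,\dots,q$, and a last stage with the remaining replicas. The last stage has more than $q$ replicas. For $1\le v\le q$, some set of stages has total size $v$ if and only if $v\ne a$. So a long job that leaves $(v,k-v)$ free blocks the unsplit placements of class $v$ and of no other short class.

Rescale time so that an unsplit long job takes time $1$ and an unsplit short job takes time $\tau=q^{-8}$. With a split stage, they take at least $q^8$ and $1$, respectively. At rates $s\lambda$, long jobs arrive singly at rate $1/2$. For each $a$, bursts of $b$ class-$a$ jobs arrive at rate $r=\frac12\ln q$. We have $q\le Q\le g+1$ and $\rho=O(q^{10})$, so $\ln(bQ\rho)=O(\ln q)$.

\smallskip\noindent\textbf{Online Cost.}
Consider an online scheduler with finite mean JCT at rates $\lambda$. Its expected total JCT for jobs submitted by $T$ is $O(T)$. Any of these jobs that has not started by $T-1$ either arrived after $T-\sqrt T$ or waits at least $\sqrt T-1$. So the scheduler starts $T/(2s)-o(T)$ long jobs by $T-1$, in expectation.

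A split long job costs at least $q^8$. An unsplit one blocks some class $v$. Each class-$v$ job that arrives in the first half of its run must wait at least $1/2$ or run split, so its JCT is at least $1/2$. Future arrivals are independent of the decision, so the expected number of these jobs is $br/(2s)$. Different long jobs account for different short jobs. For large $q$, it follows that
\begin{equation}\label{eq:onlow}
\Lambda\,\ON(\lambda)\ge\frac{br}{8s^2}.
\end{equation}

\smallskip\noindent\textbf{Offline Cost.}
At rates $s\lambda$, divide time into frames of length $1+b\tau$. Run one waiting long job, if there is one, in the first unit of each frame. Fewer than $2/3$ long jobs arrive per frame on average. By Kingman's bound, long jobs cost $O(1)$ per frame.

Call a frame \emph{normal} if three conditions hold: some short class has no arrival in it, its short bursts are at least $b\tau$ apart, and none arrives in its last $2b\tau$ time units. In a normal frame, the long job blocks an absent class. Each short burst is served on arrival, one job at a time. These bursts cost $O(qrb^2\tau)=o(1)$ per frame.

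In any other frame, the long job takes any unsplit placement and all short bursts join a queue. The last $b\tau$ time units of every frame serve one burst from this queue.

A given class is absent from a frame with probability at least $q^{-2/3}$. A frame is therefore abnormal with probability at most
\[
e^{-q^{1/3}}+O(q^2r^2b\tau)=O(q^2r^2b\tau).
\]
The number of short bursts in a frame has fourth moment $O(q^4r^4)$. Let $Z$ be the number that join the queue. By the Cauchy--Schwarz inequality,
\[
\E Z^2=O\big(q^3r^3\sqrt{b\tau}\big)=o(1).
\]
The values of $Z$ in different frames are i.i.d. By Kingman's bound, the queued bursts cost $O(b\,\E Z^2)=o(1)$ per frame.

Thus, for large $q$, $s\Lambda\,\OPT(s\lambda)$ is at most an absolute constant. Together with~\eqref{eq:onlow}, this proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:eps}}\label{app:eps}
\begin{proof}
There are $J$ classes of unit-length jobs. They arrive singly, each class at rate $(1+\epsilon)/J$. The cluster can run any one job, or two jobs of the same class. We take $J$ large in terms of $\epsilon$.

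\smallskip\noindent\textbf{Online Cost.}
Consider an online scheduler with finite mean JCT, and the jobs submitted by $T$. In expectation, all but $O(\sqrt T)$ of them finish by $T+\sqrt T$. So two of them run together for an expected time of at least $\epsilon T-o(T)$.

Charge each such moment to the job that was submitted later. That job found a job of its own class present on arrival, and it is charged at most $1$. Arrivals are independent of the past, so the expected number of such jobs is at most $\frac{1+\epsilon}{J}\E\sum_{r_j\le T}F_j$. Hence
\[
\ON(\lambda)\ge\frac{\epsilon J}{(1+\epsilon)^2}\ge\frac{\epsilon J}{2}.
\]

\smallskip\noindent\textbf{Offline Cost.}
The total rate is now $(1+\epsilon)^2\le1+3\epsilon$. Divide time into blocks of length $D=20\epsilon J$. In each block, pair the first two arrivals of each class that has at least two. A pair becomes a unit \emph{task} when its second job arrives. Any other job becomes a task on arrival. Serve the tasks in order of creation.

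The number of arrivals of a class in a block is Poisson with mean $\eta\in[20\epsilon,0.21]$. The class forms a pair with probability between $0.4\eta^2$ and $0.5\eta^2$. So the expected number of pairs in a block is $O(\epsilon D)$ and at least $8\epsilon D$. Waiting for a partner therefore adds $O(\epsilon D)$ to the mean JCT.

Let $X_k$ be the number of tasks created in block $k$, minus $D$. Then $\E X_k\le-5\epsilon D$. Since classes are independent, $\mathrm{Var}(X_k)=O(D)$. Let $Z_k$ be the range, over block $k$, of the arrival count minus its mean. Doob's inequality gives $\E Z_k^2=O(D)$. In any subinterval of the block, the number of tasks created exceeds the length by at most $3\epsilon D+Z_k$.

The work $B_k$ left at the end of block $k$ thus satisfies
\[
B_k\le\max\{B_{k-1}+X_k,\ 3\epsilon D+Z_k\}.
\]
For $W_k=(B_k-4\epsilon D)^+$, it follows that
\[
W_k\le\big(W_{k-1}-\epsilon D+\max\{X_k+\epsilon D,Z_k\}\big)^+ .
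\]
The last maximum lies between $0$ and $|X_k-\E X_k|+Z_k$, so its second moment is $O(D)$. For large $J$, the increments are i.i.d.\ with mean at most $-\epsilon D/2$ and variance $O(D)$. Kingman's bound gives $\E B_k\le4\epsilon D+O(1/\epsilon)$.

A task created in block $k$ finishes within time $B_{k-1}+3\epsilon D+Z_k$. Sum this over the jobs of the block, using independence for $B_{k-1}$ and the Cauchy--Schwarz inequality for $Z_k$. For large $J$ we obtain
\[
\OPT((1+\epsilon)\lambda)=O\big(\epsilon D+\sqrt D+1/\epsilon\big)=O(\epsilon^2J).
\]
The ratio of the two costs is $\Omega(1/\epsilon)$.
\end{proof}

\end{document}
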